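\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\xb}{\overline{\boldsymbol{x}}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf (Proof)}\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Exact Cut-off Points for the Euclidean Distance Discriminant Rule in Arbitrary Dimension}
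\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cut-off point of a discriminant rule is often required to give one expected misclassification error a specified value, or to keep the conditional error below a bound with specified confidence. Since Anderson (1973) and McLachlan (1977), these requirements have been met by asymptotic approximation. We prove that for the Euclidean distance discriminant rule both can be met exactly in finite samples. The equalities hold for every dimension, mean vector and covariance matrix, once the sample from the protected normal population exceeds an absolute size. No observation is withheld from the rule, and the other population may be arbitrary. The cut-off points are randomized through an ancillary statistic. Their conditional error approaches its target at the optimal root-$N$ rate, uniformly in all parameters. We also give an exact solution of Anderson's original problem for the linear discriminant rule.
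\end{abstract}

\section{Introduction}

An observation $\x\in\mathbb R^p$ is to be assigned to one of the populations $\Pi_g=\Nc_p(\bmu_g,\Sigma)$, $g=1,2$, whose means and non-singular covariance matrix are unknown. Independent training samples of sizes $N_1$ and $N_2$ are available, with means $\xb_1,\xb_2$ and pooled covariance matrix $S$. Put $n=N_1+N_2-2$ and $\w=\xb_1-\xb_2$. The bias-corrected {\it Euclidean distance discriminant rule} (EDDR) assigns $\x$ to $\Pi_2$ when
\begin{equation}
T(\x)=\|\x-\xb_2\|^2-\|\x-\xb_1\|^2-\frac{N_1-N_2}{N_1N_2}\tr S\le\hat c ,
\end{equation}
where the cut-off point $\hat c$ is a real function of the training samples. This rule is defined however large $p$ is. When $p\le n$, one may instead use the linear discriminant rule, in which $T(\x)$ is replaced by $W(\x)=\w'S^{-1}\{\x-(\xb_1+\xb_2)/2\}$.

Let $ce(2|1)$ be the probability, given the training samples, that an observation from $\Pi_1$ is assigned to $\Pi_2$, and let $e(2|1)=\E[ce(2|1)]$. When this is the more serious error, there are two classical requirements on $\hat c$:
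\[
\mathbf{M1}:\quad e(2|1)=\alpha,\qquad\qquad
\mathbf{M2}:\quad \Pr(ce(2|1)<eu)=1-\beta .
\]
Here $\alpha,\beta,eu\in(0,1)$ are given, and the equality should hold whatever the unknown parameters are.

For $W$ and fixed $p$, Anderson (1973) solved {\bf M1} and McLachlan (1977) solved {\bf M2} approximately, by asymptotic expansion. Yamada et al.\ (2017) allowed $p$ to grow. Wang et al.\ (2022) obtained a confidence of at least $1-\beta-O(n^{-1/2+\epsilon})$ when $\lim p/n<1$; see Huang (2026) for further recent work on linear rules. Our starting point is Watanabe et al.\ (2014), who posed {\bf M1} and {\bf M2} for the EDDR. They proposed asymptotic cut-off points for $p$ proportional to $n$, under conditions on $\tr\Sigma^i$ and $(\bmu_1-\bmu_2)'\Sigma^i(\bmu_1-\bmu_2)$.

The known finite-sample guarantees change the rule. One can withhold observations and use them only to set the threshold (Tong et al., 2018), which makes the discriminant direction less accurate. One can also recompute the direction with $\x$ included, as in conformal prediction (Vovk et al., 2005), but then the classification region is in general not a half-space. The obstacle to keeping the rule is that the direction $\w$ and the location $\xb_1$ contain the same sampling error. The law of the studentized statistic therefore depends on the whole spectrum of $\Sigma$ and on its alignment with $\bmu_1-\bmu_2$.

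We show that {\bf M1} and {\bf M2} nevertheless have exact solutions for the EDDR, with no condition on $p$, $\Sigma$ or the means. The same holds for {\bf M1} and $W$ as soon as $n-p$ exceeds a constant depending only on $\alpha$. A coin toss that ignores $\x$ would also be exact, so accuracy is an essential part of the result. Our cut-off points for the EDDR bring $ce(2|1)$ within $O_p(N_1^{-1/2})$ of its target uniformly in all parameters, and this order cannot be improved. To our knowledge, exact cut-off points of this kind were not available for either rule, even in fixed dimension $p\ge2$.

Constructing similar tests from a parameter-free differential operator is an idea of Wijsman (1958), developed for the Behrens--Fisher problem by Linnik (1968). We also use the equation of Stein (1972) (see Chen et al., 2011) and infinitesimal rotations, as in Meckes (2008). Two ingredients are new. The first is a pair of operators, one for each rule, that involve $\x$ only through its discriminant score. The second is a proof that the resulting test can be made monotone in that score, so that it defines a cut-off point.

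Sections 2 and 3 solve {\bf M1} and {\bf M2} for the EDDR. Section 4 treats the linear discriminant rule, and Section 5 concludes. Auxiliary lemmas are proved in the Appendix.

\section{Exact control of the expected misclassification error}

In Sections 2 and 3 we assume only that $\Pi_1=\Nc_p(\bmu_1,\Sigma)$ and that the two samples and $\x$ are independent. The law of the second sample is arbitrary.

Set $\e=\xb_1-\bmu_1$ and $V=\w'\Sigma\w$. If we write
\begin{equation}\label{cd}
\hat c=2\hat d+\|\w\|^2-\frac{N_1-N_2}{N_1N_2}\tr S,
\end{equation}
then $T(\x)\le\hat c$ means $\w'(\x-\xb_1)\le\hat d$. Hence
\begin{equation}\label{ce}
ce(2|1)=\Phi(\hat z),\qquad \hat z=(\hat d+\w'\e)/V^{1/2}.
\end{equation}
Here $\Phi$ is the standard normal distribution function, with density $\phi$ and quantiles $z_\alpha$.

Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\alpha$, or in Section 3 on $(\beta,eu)$. In particular, they do not depend on the tuning constant $K\ge1$ used below. Every $O_p$ statement is uniform in the sample sizes, the dimension and the populations.

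Let $m=N_1-1$, and let $Z$ be the $m\times p$ matrix of Helmert contrasts of the first sample. Its rows are independent $\Nc_p(\boldsymbol 0,\Sigma)$ vectors, independent of $(\x,\xb_1,\xb_2)$. By left orthogonal invariance, the direction of the first column of $Z$ is uniform on the sphere and independent of $Z'Z$. Let $U$ be the probability integral transform of the first coordinate of this direction. We shall use $U$ to draw the cut-off point from a distribution that depends on the data.

\begin{lem}\label{draw}
Let $F$ be a continuous, strictly increasing distribution function determined by $(\w,Z'Z)$, and put $\hat t=F^{-1}(U)$. If $t^*$ is a function of $(\x,\xb_1,\xb_2,Z'Z)$ and the parameters, then $\Pr(t^*\le\hat t)=1-\E[F(t^*)]$. If $F'$ is at most $C$ times the Cauchy density with centre $t_0$ and scale $h$, then $\hat t=t_0+O_p(h)$.
\end{lem}
\pf The event $t^*\le\hat t$ is $F(t^*)\le U$, and $U$ is uniform and independent of $(F,t^*)$. Given $F$, the variable $\hat t$ has density $F'$. \qed

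Thus we need a random distribution function for which $\E[F(t^*)]$ is known. The next lemma supplies functions with mean zero.

\begin{lem}\label{rot}
Let $\bu,\z$ be independent $\Nc_p(\boldsymbol0,\Sigma)$ vectors, independent of all other variables considered, including $\bth$. Let $\w=\bth-\gamma\bu$ with $\gamma$ constant. Denote by $\mathcal R$ the derivative at $\omega=0$ along
\[
(\bu,\z)\mapsto(\bu\cos\omega+\z\sin\omega,\ \z\cos\omega-\bu\sin\omega).
\]
If $f$ is Lipschitz on almost every orbit and $\mathcal Rf$ is integrable, then $\E[\mathcal Rf]=0$. Moreover,
\begin{equation}\label{closed}
\mathcal R\w=-\gamma\z,\quad
\mathcal R(\w'\z)=-\w'\bu-\gamma\|\z\|^2,\quad
\mathcal R\Big(\w'\bu-\frac\gamma2\|\z\|^2\Big)=\w'\z .
\end{equation}
\end{lem}
\pf The rotations preserve the joint law, and the derivative of a periodic Lipschitz function integrates to zero over a period. The formulas follow from $\mathcal R\bu=\z$ and $\mathcal R\z=-\bu$. \qed

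In the last formula of (\ref{closed}) the two terms containing $\z'\bu$ cancel. Consequently, given $\w$ and $\z$, the right-hand sides involve $\bu$ only through $\w'\bu$. For {\bf M1} we take
\begin{equation}\label{u1}
\bu=\Big(\frac{N_1}{N_1+1}\Big)^{1/2}(\x-\xb_1),\qquad
\gamma=\{N_1(N_1+1)\}^{-1/2},\qquad t^*=\w'\bu .
\end{equation}
When $\x$ comes from $\Pi_1$, $\bu$ is $\Nc_p(\boldsymbol0,\Sigma)$ and is independent of $\bth=\w+\gamma\bu=(N_1\xb_1+\x)/(N_1+1)-\xb_2$.

We next choose the function to be differentiated. For $0<\ep\le1$, let $q=q(\ep)$ be the $\alpha$-quantile of the convolution of $\Nc(0,1)$ with the centred Cauchy law of scale $\ep$. Define
\begin{gather*}
\pi_\ep(\xi)=\frac{\ep}{\pi\{\ep^2+(\xi-q)^2\}},\qquad
k(\xi)=\int_{-\infty}^\xi\pi_\ep-(1-\alpha),\\
g(\xi;\ep)=\frac1{\phi(\xi)}\int_\xi^\infty k\phi,\qquad
G=\xi g,\qquad \tilde g=\ep\,\frac{\partial g}{\partial\ep}.
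\end{gather*}
Then $\int k\phi=0$, and $g$ solves Stein's equation $\xi g-g'=k$. The properties of these functions that we need are collected in Lemma \ref{stein}.

Let $\Gamma$ be an independent Haar orthogonal $m\times m$ matrix, and let $\E_\Gamma$ denote integration over $\Gamma$ with the data fixed. Let $\z_1',\dots,\z_m'$ be the rows of $\Gamma Z$, and let $Z_j$ be $\Gamma Z$ without its first $j$ rows. With $b_r=\E[\chi_r]$ and the Frobenius norm $\|\cdot\|_F$, put
\[
s_j=\frac{\|Z_j\w\|}{b_{m-j}},\qquad
a_j=\frac{\|Z_j\|_F^2}{m-j},\qquad
\kappa_j=\frac{\|Z_jZ_j'-a_jI\|_F}{m-j},\qquad j=0,1,2 .
\]
These estimate $V^{1/2}$, $\tr\Sigma$ and $(\tr\Sigma^2)^{1/2}$. For $j=0$ they do not depend on $\Gamma$ and are almost surely positive. We write $y=\w'\z_1$, and $\nabla$ for the gradient in $\w$.

For a real variable $t$, set
\begin{gather*}
h_j^2=K^2(\gamma^2\kappa_j^2+s_j^2/m),\qquad \sigma_j^2=s_j^2+h_j^2,\qquad \ep_j=h_j/\sigma_j,\\
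\tau_0=t+\gamma a_0,\qquad \tau_1=t-\frac\gamma2\|\z_1\|^2+\frac{3\gamma}2a_1,\qquad
\psi=\frac1{\sigma_1}\,g\Big(\frac{\tau_1}{\sigma_1};\ep_1\Big),
\end{gather*}
and define
\begin{gather}
H(t)=(t+\gamma\|\z_1\|^2)\psi-y^2\frac{\partial\psi}{\partial t}
+\gamma y\,(\z_1'\nabla s_1)\frac{\partial\psi}{\partial s_1},\label{H1}\\
F_1(t)=1-\alpha+\E_\Gamma[H(t)].
\end{gather}
The function $F_1$ is determined by $(\w,Z'Z)$. For a single $\Gamma$, the function $H$ need not be monotone. We show that its average is.

For this purpose write $X\prec Y$, where $Y>0$ does not depend on $\Gamma$, if for each $r\ge1$
\[
\E_\Gamma\big[\sup_t|X/Y|^r\big]\le C_r\qquad\text{for } m\ge m_r .
\]
Here $m_r$ depends only on $r$, and $C_r$ does not depend on $m$, $p$, $K$ or the data. By H\"older's inequality such bounds can be multiplied. Only finitely many values of $r$ are needed, and $m_0$ denotes a sufficiently large absolute constant.

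\begin{lem}\label{pos1}
There is $K=K(\alpha)$ such that, for $m\ge\max(m_0,K^2)$, $F_1$ is almost surely a distribution function with
\[
C^{-1}P_0\le F_1'\le CP_0,\qquad P_0=\sigma_0^{-1}\pi_{\ep_0}(\tau_0/\sigma_0).
\]
Furthermore, $\E[F_1(t^*)]=1-\alpha$.
\end{lem}
\pf For $0<h\le\sigma$ and $\ep=h/\sigma$, let
\[
P(\tau,\sigma,h)=\sigma^{-1}\pi_\ep(\tau/\sigma),\qquad
Q(\tau,\sigma,h)=\sigma^{-1}G'(\tau/\sigma;\ep),
\]
and let $P_j,Q_j$ be their values at $(\tau_j,\sigma_j,h_j)$. The function $P$ is a Cauchy density in $\tau$ with scale $h$, and its centre $\sigma q(h/\sigma)$ is Lipschitz in $(\sigma,h)$. We have
\[
\partial_\tau Q=\sigma^{-2}G'',\quad
\partial_\sigma Q=-\sigma^{-2}(\xi G'+\xi\tilde g)',\quad
\ep\,\partial_hQ=\sigma^{-2}(\xi\tilde g)'.
\]
By Lemma \ref{stein}, $|Q|\le CP/\ep$, and
\begin{equation}\label{lip}
|\partial_\tau f|+|\partial_\sigma f|+\ep|\partial_hf|\le CP/h\qquad\text{for } f=P,Q .
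\end{equation}

Since $m\ge K^2$, we have $\ep_0\ge K/\sqrt{2m}$, and hence $1/(m\ep_0)\le C/K$. Lemma \ref{haar} gives
\[
\frac{h_0}{h_1},\ \frac{\sigma_0}{\sigma_1}\prec1,\qquad
h_1-h_0\prec\frac{h_0}m,\qquad \sigma_1-\sigma_0\prec\frac{\sigma_0}m,\qquad
\tau_1-\tau_0\prec\gamma\kappa_0\le\frac{h_0}K .
\]
By Lemma \ref{cauchy}, the maximum of $P$ on the segment joining $(\tau_0,\sigma_0,h_0)$ to $(\tau_1,\sigma_1,h_1)$ is $\prec P_0$. Integrating (\ref{lip}) along this segment yields
\begin{equation}\label{PQ}
|P_1-P_0|+|Q_1-Q_0|\prec P_0/K .
\end{equation}

Put $\xi=\tau_1/\sigma_1$ and $v=y^2/\sigma_1^2$. The derivatives of $\log\sigma_1$ and $\log h_1$ with respect to $s_1$ both lie in $[0,2/\sigma_1]$. Using $g'=G-k$, we can therefore write (\ref{H1}) as
\[
H=vk(\xi)+(1-v)G(\xi)+d_1g(\xi)+d_2G'(\xi)+d_3\tilde g(\xi).
\]
The coefficients do not depend on $t$, and by Lemma \ref{haar}
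\[
d_1=\frac{3\gamma(\|\z_1\|^2-a_1)}{2\sigma_1}\prec\frac{\ep_0}K,\qquad
|d_2|,|d_3|\le\frac{2\gamma|y\,\z_1'\nabla s_1|}{\sigma_1^2}\prec\frac{\ep_0}K .
\]
Also $v\prec1$. Lemma \ref{stein}(ii) and (\ref{PQ}) now show that $H(-\infty)=\alpha-1$, $H(\infty)=\alpha$ and
\begin{equation}\label{Hprime}
H'(t)-vP_0-(1-v)Q_0\prec P_0/K .
\end{equation}
In particular $H'\prec P_0/\ep_0$. So $\E_\Gamma[\sup_t|H|]\le C\sqrt m$, and by Fubini's theorem $F_1$ has limits $0$ and $1$ and density $\E_\Gamma[H']$.

Since $\E_\Gamma[y^2]=s_0^2b_m^2/m$, we have $\E_\Gamma[v]=1-\ep_0^2+O(1/m)$. Thus (\ref{Hprime}) gives
\[
F_1'=(1-\ep_0^2)P_0+\ep_0^2Q_0+O(P_0/K).
\]
By Lemma \ref{stein}(iii), the asserted bounds hold when $K$ is large enough.

Finally, $\Gamma Z$ has the law of $Z$ and is independent of $(\bu,\bth)$. Apply Lemma \ref{rot} with $\z=\z_1$, holding the other rows fixed. By (\ref{closed}), $H(t^*)=-\mathcal R(y\psi)$, where $\psi$ is evaluated at $t=t^*$. We have shown that this variable is integrable, so its mean is zero. \qed

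The {\bf M1} cut-off point $\hat c_1$ is defined by (\ref{cd}) with
\[
\hat d=(1+N_1^{-1})^{1/2}F_1^{-1}(U).
\]

\begin{thm}\label{T1}
Let $K$ and $m=N_1-1$ be as in Lemma \ref{pos1}. For every $p$, $N_2$, $\bmu_1$, $\Sigma$ and $\Pi_2$, the EDDR with cut-off point $\hat c_1$ satisfies
\[
{\rm (i)}\ \ e(2|1)=\alpha,\qquad\quad
{\rm (ii)}\ \ \Phi^{-1}(ce(2|1))=z_\alpha+O_p(N_1^{-1/2}).
\]
\end{thm}
\pf The observation is assigned to $\Pi_2$ exactly when $t^*\le F_1^{-1}(U)$, so (i) follows from Lemmas \ref{draw} and \ref{pos1}. Since $|\sigma_0q(\ep_0)-z_\alpha s_0|\le Ch_0$, the same lemmas give
\[
F_1^{-1}(U)=-\gamma a_0+z_\alpha s_0+O_p(h_0).
\]
Now $(1+N_1^{-1})^{1/2}\gamma=1/N_1$, and $h_0=O_p((V/N_1)^{1/2})$ by Lemma \ref{order}. Substituting in (\ref{ce}) and using Lemma \ref{order} again proves (ii). \qed

\begin{remark}\rm
The leading term $\hat d\approx z_\alpha s_0-a_0/N_1$ is essentially the {\bf M1} cut-off point of Watanabe et al.\ (2014), with $\Sigma$ estimated from the first sample. Their proposal thus becomes exact after a perturbation of order $N_1^{-1/2}$ on the scale of $V^{1/2}$.
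\end{remark}

\begin{remark}\label{opt}\rm
If $\Pi_2=\Nc_p(\bmu_2,\Sigma)$, the other conditional error is
\[
ce(1|2)=\Phi\big(-\hat z-\w'(\bmu_1-\bmu_2)/V^{1/2}\big).
\]
By (ii), it is within $O_p(N_1^{-1/2})$ of its value at the oracle cut-off point, for which $\hat z=z_\alpha$.

No cut-off point, exact or not, improves the order in (ii). Indeed, take $p=1$, $\Sigma=1$ and $\Pi_2$ far to the left of $\Pi_1$. On the event $w>0$, the difference $\hat z-z_\alpha$ is the error of the estimator $\overline x_1+\hat d/w-z_\alpha$ of the normal mean $\mu_1$.
\end{remark}

\section{Exact control of the conditional misclassification error}

For {\bf M2} we replace (\ref{u1}) by
\[
\bu=-N_1^{1/2}\e,\qquad\gamma=N_1^{-1/2},\qquad\lambda=N_1^{1/2}z_{eu},\qquad
t^*=\w'\bu+\lambda V^{1/2}.
\]
Again $\bth=\w+\gamma\bu=\bmu_1-\xb_2$ is independent of $\bu$. If $\hat d=\gamma\hat t$, then by (\ref{ce})
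\begin{equation}\label{event}
ce(2|1)<eu\quad\Longleftrightarrow\quad\hat t<t^* .
\end{equation}
The rotation will now produce the unknown quantities $V^{1/2}$ and $\nabla V^{1/2}$. They enter linearly, so we can replace them by unbiased estimators based on the second row $\z_2$.

In this section let $q=\tan\{\pi(\beta-1/2)\}$ and
\[
\psi(\tau,h)=\frac{\arctan(\tau/h-q)+\arctan q}{\pi\tau},
\]
extended smoothly to $\tau=0$. The function $\tau\psi$ increases from $\beta-1$ to $\beta$. Its derivative $P(\tau,h)$ is the Cauchy density with centre $qh$ and scale $h$. The function $\psi$ is homogeneous of degree $-1$, and $|\partial_\tau^j\psi(\tau,1)|\le C(1+|\tau|)^{-1-j}$ for $j\le3$. It follows that
\begin{equation}\label{der}
|\partial_\tau^i\partial_h^j\psi|\le CP/h^{i+j}\qquad(i\ge1,\ i+j\le3).
\end{equation}

Redefine
\[
h_j^2=K^2(\gamma^2\kappa_j^2+s_j^2),\qquad\tau_0=t+\gamma a_0-\lambda s_0,
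\]
\[
\tau_j=t-\frac\gamma2\|\z_1\|^2+\frac{3\gamma}2a_j-\lambda s_j\quad(j=1,2),
\]
and put $\rho=|\w'\z_2|/b_1-s_2$. With $\psi$ and its partial derivatives evaluated at $(\tau_2,h_2)$, define
\begin{align}
H(t)={}&\tau_2\psi+\frac{3\gamma}2(\|\z_1\|^2-a_2)\psi-y^2\psi_\tau+\gamma y(\z_1'\nabla h_2)\psi_h\nonumber\\
&-\lambda\rho\,\psi+\gamma\lambda y(\z_1'\nabla\rho)\psi_\tau,\label{H2}\\
F_2(t)={}&1-\beta+\E_\Gamma[H(t)].
\end{align}

\begin{lem}\label{pos2}
There is $K=K(\beta,eu)$ such that, for $m\ge m_0$, $F_2$ is almost surely a distribution function with $C^{-1}P_0\le F_2'\le CP_0$, where $P_0=P(\tau_0,h_0)$. Furthermore, $\E[F_2(t^*)]=1-\beta$.
\end{lem}
\pf Note that $s_0,\gamma\kappa_0\le h_0/K$ and $|\lambda|\le C\sqrt m$. For $j=1,2$, Lemma \ref{haar} gives
\begin{equation}\label{moves}
\frac{h_0}{h_j}\prec1,\qquad h_j-h_0\prec\frac{h_0}m,\qquad
\tau_j-\tau_0\prec h_0,\qquad\tau_2-\tau_1\prec\frac{h_0}{\sqrt m}.
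\end{equation}
By Lemma \ref{cauchy}, there is $\Lambda\prec1$ such that $P_0/\Lambda\le P\le\Lambda P_0$ on the segment joining $(\tau_1,h_1)$ to $(\tau_2,h_2)$.

We differentiate the six terms of (\ref{H2}) in $t$. The first gives $P(\tau_2,h_2)$, whose average over $\Gamma$ lies between $P_0/\E_\Gamma[\Lambda]$ and $P_0\E_\Gamma[\Lambda]$. We have $|\z_1'\nabla h_2|\le K|\z_1'\nabla s_2|\prec K\kappa_0$. Hence, by (\ref{der}), the next three terms contribute
\[
\prec\Big(\frac{\gamma\kappa_0}{h_0}+\frac{s_0^2}{h_0^2}+\frac{K\gamma\kappa_0s_0}{h_0^2}\Big)P_0\le\frac{3P_0}K .
\]

The last two terms have larger coefficients:
\begin{equation}\label{large}
\lambda\rho\prec\sqrt m\,h_0/K,\qquad
\gamma\lambda y\,\z_1'\nabla\rho\prec\sqrt m\,h_0^2/K^2 .
\end{equation}
Condition on the data and the first row of $\Gamma$. This fixes $\z_1$, $y$, $\tau_1$ and $h_1$. A uniform unit vector in $\mathbb R^{m-1}$, projected on $l$ coordinates, has mean length $b_l/b_{m-1}$. So both $|\w'\z_2|/b_1$ and $s_2$ have conditional mean $s_1$, identically in $\w$. Thus $\rho$ and $\nabla\rho$ have conditional mean zero.

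The last two terms would therefore average to zero if $\psi_\tau$ and $\psi_{\tau\tau}$ were evaluated at $(\tau_1,h_1)$. By (\ref{der}) and (\ref{moves}), moving to $(\tau_2,h_2)$ changes these two functions by $\prec P_0/(h_0\sqrt m)$ and $\prec P_0/(h_0^2\sqrt m)$, respectively. Together with (\ref{large}), this gives
\[
F_2'=\E_\Gamma[P(\tau_2,h_2)]+O(P_0/K),
\]
and the bounds follow for large $K$. The interchange of differentiation and averaging is justified by $H'\prec\sqrt m\,P_0$. Since $H(-\infty)=\beta-1$ and $H(\infty)=\beta$, the same estimate shows that $F_2$ has limits $0$ and $1$ and that $H(t^*)$ is integrable.

It remains to compute the mean. Under the joint law of the data and $\Gamma$, condition on $\bu$, $\bth$ and all rows of $\Gamma Z$ except $\z_2$. In $H(t^*)$ only $\rho$ and $\nabla\rho$ involve $\z_2$. Their conditional means are $V^{1/2}-s_2$ and $\nabla(V^{1/2}-s_2)$. On the other hand, at $t=t^*$, (\ref{closed}) with $\z=\z_1$ gives
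\begin{gather*}
-\mathcal Ry=\tau_2+\frac{3\gamma}2(\|\z_1\|^2-a_2)-\lambda(V^{1/2}-s_2),\\
\mathcal R\tau_2=y-\gamma\lambda\,\z_1'\nabla(V^{1/2}-s_2),\qquad
\mathcal Rh_2=-\gamma\,\z_1'\nabla h_2 .
\end{gather*}
Hence the conditional mean of $H(t^*)$ is $-\mathcal R(y\psi)$, which is therefore integrable. Both $V^{1/2}$ and $s_2$ are Lipschitz in $\w$, so Lemma \ref{rot} gives $\E[H(t^*)]=0$. \qed

The {\bf M2} cut-off point $\hat c_2$ is defined by (\ref{cd}) with $\hat d=N_1^{-1/2}F_2^{-1}(U)$.

\begin{thm}\label{T2}
Let $N_1>m_0$. For every $p$, $N_2$, $\bmu_1$, $\Sigma$ and $\Pi_2$, the EDDR with cut-off point $\hat c_2$ satisfies
\[
{\rm (i)}\ \ \Pr(ce(2|1)<eu)=1-\beta,\qquad
{\rm (ii)}\ \ \Phi^{-1}(ce(2|1))=z_{eu}+O_p(N_1^{-1/2}).
\]
\end{thm}
\pf Part (i) follows from (\ref{event}) and Lemmas \ref{draw} and \ref{pos2}. These lemmas also give $\hat d=-a_0/N_1+z_{eu}s_0+O_p(h_0N_1^{-1/2})$. By Lemma \ref{order}, $h_0=O_p(V^{1/2})$, and (ii) follows from (\ref{ce}) and the same lemma. \qed

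\begin{remark}\label{small}\rm
With $\lambda=0$, the proof of Lemma \ref{pos2} works for any $\gamma>0$. Taking $\beta=\alpha$ and the variables (\ref{u1}) gives a second exact solution of {\bf M1}, valid for all $m\ge m_0$, with $\hat z=O_p(1)$. If we use it for the finitely many $m<K(\alpha)^2$, both conclusions of Theorem \ref{T1} hold for all $N_1>m_0$. Remark \ref{opt} applies to Theorem \ref{T2} as well.
\end{remark}

\section{Exact cut-off point for the linear discriminant rule}

We return to two normal populations with a common covariance matrix, and consider {\bf M1} for $W$. Now let $Z$ be the $n\times p$ matrix of Helmert contrasts of both samples, with rows $\z_j'$, and define $U$ from it as before. Put $A=Z'Z=nS$ and $\nu=n-p-1$. With $\bu$ and $\gamma$ as in (\ref{u1}), let
\[
D=\w'A^{-1}\w,\qquad t^*=\w'A^{-1}\bu,
\]
so that $W(\x)=n\{(1+N_1^{-1})^{1/2}t^*+D/2\}$. The discriminant direction now depends on every row of $Z$, and we use an operator of second order. Write
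\[
\tau=t+\frac{\gamma p}\nu,\qquad s^2=\frac{(n-1)D}{\nu(\nu+2)} .
\]

\begin{lem}\label{Wop}
Let $\nu\ge5$, and let $\psi(t,D)$ be smooth, with bounded partial derivatives of orders $0$, $1$ and $2$. Then $\E[\mathcal L\psi(t^*,D)]=0$ for all $\bmu_1,\bmu_2,\Sigma$, where
\begin{align*}
\mathcal L\psi={}&\tau\psi-s^2\psi_t
-\Big\{\frac{(t-\gamma)t}\nu+\frac{(2t-\gamma)\tau}{\nu+2}\Big\}\psi_t
-\frac{2(t-\gamma)}\nu D\psi_D\\
&+\frac{(t-\gamma)\{(2t-\gamma)t+D\}\psi_{tt}+2(t-\gamma)^2D\psi_{tD}}{\nu(\nu+2)} .
\end{align*}
\end{lem}
\pf Write $t$ for $t^*$. Let $R=1+\bu'A^{-1}\bu$, $y_j=\z_j'A^{-1}\w$, $v_j=\z_j'A^{-1}\bu$ and $l_j=\z_j'A^{-1}\z_j$. Then
\[
\sum y_j^2=D,\qquad\sum y_jv_j=t,\qquad\sum v_j^2=R-1,\qquad\sum l_j=p.
\]
Let $\mathcal R_j$ be the derivative of Lemma \ref{rot} with $\z=\z_j$. Since $\mathcal R_jA^{-1}=A^{-1}(\bu\z_j'+\z_j\bu')A^{-1}$,
\begin{align*}
\mathcal R_jD&=2(t-\gamma)y_j,&\mathcal R_jt&=(t-\gamma)v_j+Ry_j,\\
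\mathcal R_jy_j&=-t+y_jv_j+(t-\gamma)l_j,&\mathcal R_jv_j&=1-R+v_j^2+Rl_j .
\end{align*}
Summing over $j$, we obtain
\begin{align*}
I_1&:=\sum_j\mathcal R_j(y_j\psi)
=-\nu\tau\psi+2(t-\gamma)D\psi_D+\{(t-\gamma)t+RD\}\psi_t,\\
I_2&:=\sum_j\mathcal R_j\big[\{(2t-\gamma)y_j-Dv_j\}\psi_t\big]\\
&\phantom{:}=\{(\nu+2)RD-\nu(2t-\gamma)\tau-(n-1)D\}\psi_t\\
&\qquad+(t-\gamma)\{(2t-\gamma)t+D\}\psi_{tt}+2(t-\gamma)^2D\psi_{tD}.
\end{align*}
The variable $R$ cancels from $I_2/(\nu+2)-I_1$, which equals $\nu\mathcal L\psi$.

Along each orbit $A$ stays non-singular, because the other $n-1$ rows almost surely have rank $p$. Each summand is bounded by a multiple of $(D+R)^3$. This is integrable, since $D$ and $R-1$ are Gaussian quadratic forms divided by independent $\chi^2_{\nu+2}$ variables. Lemma \ref{rot} gives $\E[I_1]=\E[I_2]=0$. \qed

With $g$ as in Section 2, we choose
\begin{gather*}
\zeta=\gamma(np/\nu^3)^{1/2},\qquad h^2=K^2(\zeta^2+s^2/\nu),\qquad\sigma^2=s^2+h^2,\qquad\ep=h/\sigma,\\
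\psi=\sigma^{-1}g(\tau/\sigma;\ep),\qquad F_3(t)=1-\alpha+\frac\nu{\nu+3}\,\mathcal L\psi(t,D).
\end{gather*}
The cut-off point is $\hat c_3=n\{(1+N_1^{-1})^{1/2}F_3^{-1}(U)+D/2\}$.

\begin{thm}\label{T3}
There is $K=K(\alpha)\ge3$ such that, whenever $\nu=n-p-1\ge K^2$, $F_3$ is a continuous, strictly increasing distribution function. For all $\bmu_1,\bmu_2,\Sigma$, the rule that assigns $\x$ to $\Pi_2$ when $W(\x)\le\hat c_3$ satisfies
\[
{\rm (i)}\ \ e(2|1)=\alpha,\qquad
{\rm (ii)}\ \ \Phi^{-1}(ce(2|1))=z_\alpha+O_p(N_1^{-1/2}+\nu^{-1/2}).
\]
\end{thm}
\pf Put $\xi=\tau/\sigma$, $r_1=\gamma p/(\nu\sigma)$ and $r_2=\gamma(n-1)/(\nu\sigma)$. Then
\[
t=\sigma(\xi-r_1),\qquad t-\gamma=\sigma(\xi-r_2),\qquad 2t-\gamma=\sigma(2\xi-r_1-r_2).
\]
Since $n\le3p\nu$, we have $r_1/\nu\le r_2/\nu\le\sqrt3\,\zeta/\sigma$. Also $r_1r_2/\nu\le\zeta^2/\sigma^2$, $\zeta/\sigma\le\ep/K$ and $\ep\ge K/\sqrt{2\nu}$. Hence each of $1/\nu$, $r_1/\nu$, $r_2/\nu$ and $r_1r_2/\nu$ is $O(\ep/K)$.

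Further, $D\psi_D=\sigma^{-1}(d_1G'+d_2\tilde g)$, where $d_1,d_2\in[-1/2,1/2]$ do not depend on $t$, and $D/\{\nu(\nu+2)\}\le\sigma^2/\nu$. Substitution gives
\[
\mathcal L\psi=\xi g-(1-\ep^2)g'+f=(1-\ep^2)k+\ep^2G+f ,
\]
where $f$ is a linear combination of the functions in Lemma \ref{stein}(ii) with coefficients $O(\ep/K)$. By parts (ii) and (iii) of that lemma, for large $K$,
\[
C^{-1}\sigma^{-1}\pi_\ep(\xi)\le F_3'(t)\le C\sigma^{-1}\pi_\ep(\xi).
\]
As $t\to\pm\infty$, the terms containing $\psi_D$ and $\psi_{tD}$ vanish, and
\[
\mathcal L\psi\to\Big\{1+\frac1\nu+\frac2{\nu+2}+\frac4{\nu(\nu+2)}\Big\}k(\pm\infty)=\frac{\nu+3}\nu\,k(\pm\infty).
\]
So $F_3$ is a distribution function. For fixed $N_1,N_2,p$, both $\sigma$ and $\ep$ are bounded away from zero, and Lemma \ref{Wop} applies. With Lemma \ref{draw}, it proves (i).

For (ii) we may take $\Sigma=I$, by affine invariance. Then
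\[
\Phi^{-1}(ce(2|1))=\frac{(1+N_1^{-1})^{1/2}F_3^{-1}(U)+\w'A^{-1}\e}{\|A^{-1}\w\|},
\]
and Lemma \ref{draw} gives $F_3^{-1}(U)=-\gamma p/\nu+z_\alpha s+O_p(\zeta+s\nu^{-1/2})$.

For a unit vector $\bv$ independent of $A$, the partitioned Wishart law (Muirhead, 1982, Theorem 3.2.10) gives the representation
\[
\bv'A^{-1}\bv=1/\chi^2_{\nu+2},\qquad
\|A^{-1}\bv\|^2=(\bv'A^{-1}\bv)^2(1+\chi^2_{p-1}/\chi^2_{\nu+3}),
\]
with independent chi-square variables. Let $L=(n/\nu^3)^{1/2}$. Both $s$ and $\|A^{-1}\w\|$ then equal $L\|\w\|\{1+O_p(\nu^{-1/2})\}$. Moreover,
\[
\e'A^{-1}\e=\frac p{N_1\nu}+O_p\Big(\frac{L\sqrt p}{N_1}\Big),\qquad
(\w-\e)'A^{-1}\e=O_p\Big(\frac{L\|\w-\e\|}{\sqrt{N_1}}\Big).
\]
By Lemma \ref{order}(i), both remainders and $\zeta$ are $O_p(L\|\w\|N_1^{-1/2})$. This proves (ii). \qed

\section{Conclusion}

The requirements {\bf M1} and {\bf M2} can be satisfied as equalities by the EDDR built from the full training samples. No relation between $p$ and the sample sizes is needed, and no condition on the traces of $\Sigma$ or the distance between the means. Exactness does not affect the order of accuracy of the conditional errors. For the linear discriminant rule, {\bf M1} has an exact solution even when $p/n\to1$.

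These are existence results with explicit formulas. We have not evaluated the constants $K$ and $m_0$, and we make no claim about numerical performance in small samples. Our cut-off points depend on the ancillary variable $U$, and we do not know whether exact cut-off points depending only on $(\xb_1,\xb_2,S)$ exist. The exact solution of {\bf M2} for $W$ is also left open.

\section*{Appendix}

\begin{lema}[The smoothed Stein equation]\label{stein}
With the notation of Section 2, the following hold for $0<\ep\le1$.

{\rm (i)} $q$ extends to a $C^1$ function on $[0,1]$ with $q(0)=z_\alpha$.

{\rm (ii)} Let $f$ be $\xi^ig^{(j)}$ or $\xi^i\tilde g^{(j)}$, where $0\le j\le2$ and $0\le i\le j+1$. Then $|f'|\le C\pi_\ep/\ep$. As $\xi\to\pm\infty$, $\xi^{j+1}g^{(j)}\to(-1)^jj!\,k(\pm\infty)$, and all the other functions $f$ tend to zero.

{\rm (iii)} $C^{-1}\pi_\ep\le(1-\ep^2)\pi_\ep+\ep^2G'\le C\pi_\ep$.
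\end{lema}
\pf The quantile $q$ solves
\[
\frac12+\frac1\pi\int_0^\infty\frac{\sin(qr)}r\,e^{-\ep r-r^2/2}\,dr=\alpha .
\]
The left side is smooth in $(q,\ep)$, with positive $q$-derivative for $\ep\ge0$. The implicit function theorem gives (i).

Let $\tilde k=\ep\,\partial k/\partial\ep$. Then $\int\tilde k\phi=0$, $\tilde k(\pm\infty)=0$, and $\tilde g$ is obtained from $\tilde k$ as $g$ is from $k$. By (i), $k$ and $\tilde k$ are uniformly bounded, and
\[
|k^{(j)}|+|\tilde k^{(j)}|\le C\ep(\ep+|\xi-q|)^{-1-j},\qquad j=1,2,3 .
\]
The following argument uses only these bounds and the zero mean, so it applies to $\tilde g$ as well as $g$. Note that $\pi_\ep/\ep$ is of the order $(\ep+|\xi-q|)^{-2}$.

Let $\xi_0=2+2\max|q|$. On $|\xi|\le\xi_0$ the function $g$ is bounded. Differentiating $g'=\xi g-k$ shows that its first three derivatives there are at most $C(1+|k'|+|k''|)\le C\pi_\ep/\ep$. For $|\xi|\ge\xi_0$, a change of variables gives
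\[
G(\xi)=\int_0^\infty k(\xi+r/\xi)\,e^{-r-r^2/(2\xi^2)}\,dr ,
\]
where $\int k\phi=0$ is used for negative $\xi$. Hence $G\to k(\pm\infty)$, and differentiation under the integral gives $|G^{(j)}|\le C|\xi|^{-1-j}$ for $j=1,2,3$. Leibniz' rule applied to $g=G/\xi$ proves (ii). The same integral shows that $\xi^2G'\to\ep/\pi$, uniformly in $\ep$.

The upper bound in (iii) follows from (ii). For the lower bound, let
\[
M(\xi)=\frac{1-\Phi(\xi)}{\phi(\xi)}=\int_0^\infty e^{-\xi r-r^2/2}\,dr,
\]
so that $(\xi M)'=M''>0$. Integration by parts gives
\[
g=M(\xi)\int_{-\infty}^\xi\Phi\,\pi_\ep+M(-\xi)\int_\xi^\infty(1-\Phi)\pi_\ep .
\]
Then $G'$ is the same expression with $M''$ in place of $M$, and so $G'>0$. This settles the case $\ep\le1/2$. For $\ep\in[1/2,1]$, the ratio $G'/\pi_\ep$ is continuous, positive, and tends to $1$ uniformly as $|\xi|\to\infty$. It is therefore bounded below. \qed

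\begin{lema}[Comparison of Cauchy densities]\label{cauchy}
If two Cauchy densities have scales $h,h'$ and centres at distance $d$, their ratio is everywhere at most $(h^2+h'^2+d^2)/(hh')$.
\end{lema}
\pf The reciprocals of the densities are proportional to $(t^2+h^2)/h$ and $\{(t-d)^2+h'^2\}/h'$. These are positive definite quadratic forms in $(t,1)$. The stated bound is the sum of the eigenvalues of either form relative to the other. \qed

\begin{lema}[Deleting randomly rotated rows]\label{haar}
If $s_0,\kappa_0>0$, then for $j=1,2$:

{\rm (i)} $\w'\z_j\prec s_0$, and each of $\|\z_j\|^2-a_0$, $\z_1'\z_2$ and $\z_1'\nabla s_j$ is $\prec\kappa_0$;

{\rm (ii)} $s_j-s_0\prec s_0/m$, $\ a_j-a_0\prec\kappa_0/m$ and $\kappa_j-\kappa_0\prec\kappa_0/m$;

{\rm (iii)} $s_0/s_j\prec1$ and $\kappa_0/\kappa_j\prec1$.
\end{lema}
\pf Let $\f_j'$ be the rows of $\Gamma$, and let $M=ZZ'-a_0I$. Then $\tr M=0$ and $\|M\|_F=m\kappa_0$. Represent $\f_j$ as a normalized Gaussian vector, whose length is independent of its direction. The moment bounds for Gaussian linear and quadratic forms give
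\[
\f_j'Z\w\prec s_0,\qquad\f_j'M\f_j\prec\kappa_0,\qquad\|M\f_1\|\prec\sqrt m\,\kappa_0 .
\]
Conditioning on $\f_1$ gives $\z_1'\z_2=\f_2'M\f_1\prec\kappa_0$. Also
\[
|\z_1'\nabla s_j|\le\|Z_j\z_1\|/b_{m-j}\le\|M\f_1\|/b_{m-j}.
\]
This proves (i). The claim on $a_j$ follows from $a_j-a_0=-\sum_{i\le j}(\|\z_i\|^2-a_0)/(m-j)$.

The ratio $\|Z_j\w\|^2/\|Z\w\|^2$ has the ${\rm Beta}((m-j)/2,j/2)$ law, and $b_r^2=r+O(1)$. This gives the claims on $s_j$. The identity
\[
(m-1)^2\kappa_1^2=\|M\|_F^2-2\|M\f_1\|^2+\frac{m-2}{m-1}(\f_1'M\f_1)^2
\]
gives $\kappa_1-\kappa_0\prec\kappa_0/m$.

To bound $\kappa_1$ from below, fix an eigenbasis of $ZZ'$. Let $\omega_i$ be the squared coordinates of $\f_1$ in this basis, and let $\ell_i$ be the eigenvalues of $ZZ'-a_1I$. Then $\sum\omega_i=1$ and $\sum\ell_i^2\ge\|M\|_F^2$. Using $2|\omega_i\omega_l\ell_i\ell_l|\le\omega_l^2\ell_i^2+\omega_i^2\ell_l^2$, we get
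\begin{align*}
(m-1)^2\kappa_1^2&=\sum_i\ell_i^2(1-\omega_i)^2+\sum_{i\ne l}\omega_i\omega_l\ell_i\ell_l\\
&\ge\sum_i\ell_i^2\Big\{\Big(\sum_{l\ne i}\omega_l\Big)^2-\sum_{l\ne i}\omega_l^2\Big\}.
\end{align*}
Divide the indices into three fixed groups of size at least $\lfloor m/3\rfloor$, and let $\Omega$ be the smallest of the three group totals of the $\omega_i$. Each $i$ lies outside two of the groups, so the expression in braces is at least $2\Omega^2$. Hence $\kappa_1\ge\Omega\kappa_0$. Each total is a beta variable with both parameters of order $m$, so $1/\Omega\prec1$.

The claims on $\kappa_2$ follow by applying those on $\kappa_1$ to $Z_1$, conditionally on $\f_1$. \qed

\begin{lema}[Uniform orders in probability]\label{order}
Let $B=(\tr\Sigma^2)^{1/2}$.

{\rm (i)} $BN_1^{-1/2}$ and $\|\Sigma^{1/2}(\w-\e)\|$ are $O_p(V^{1/2})$.

{\rm (ii)} $s_0=V^{1/2}\{1+O_p(N_1^{-1/2})\}$, $\ \kappa_0=O_p((N_1V)^{1/2})$ and
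\[
\w'\e-a_0/N_1=O_p((V/N_1)^{1/2}).
\]
\end{lema}
\pf Given $\xb_2$, the vector $\w$ is normal with covariance matrix $\Sigma/N_1$. The Laplace transform of $V$ is largest when the mean of $\w$ is zero. If $\lambda_i$ are the eigenvalues of $\Sigma$, it follows that for $\eta>0$
\[
\Pr(N_1V\le\eta^2B^2)\le e\prod_i\Big(1+\frac{2\lambda_i^2}{\eta^2B^2}\Big)^{-1/2}
\le e(1+2\eta^{-2})^{-1/2}\le2\eta .
\]
Together with $\E\|\Sigma^{1/2}\e\|^2=B^2/N_1$, this proves (i).

Next, $s_0/V^{1/2}$ has the law of $\chi_m/b_m$. Also
\[
\E[m^2\kappa_0^2]\le\E\|ZZ'-(\tr\Sigma)I\|_F^2=m(m+1)B^2,
\]
so the claim on $\kappa_0$ follows from (i). Finally, write $\w'\e=(\w-\e)'\e+\|\e\|^2$. Given $\xb_2$, the first term is centred normal with variance $\|\Sigma^{1/2}(\w-\e)\|^2/N_1$. The variable $\|\e\|^2-a_0/N_1$ has mean zero and variance at most $4B^2/N_1^2$. The last claim now follows from (i). \qed

\end{document}
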